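# Limits to Augmenting the Logit-Based IV Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chetverikov, Hahn, Liao, and Sheng leave open the extension of their augmented logit-based IV estimator to the following model: a convex combination of the two reduced-form regressions is linear, and the same combination of the two first-stage regressions is a known link applied to a linear index. We study this model with a bounded outcome and index, overlap, a strong instrument, and an otherwise unrestricted instrument propensity score. Suppose the combination gives positive weight to both instrument values and the link is analytic but not a polynomial. Take any convex average of complier effects whose weights depend only on the distribution of the controls, instrument, and treatment. We show that no estimator converges to it at a prescribed rate, however slow, at every distribution in the model. One control suffices for this conclusion. For the logit link and $p\le n$ controls, we also derive minimax rates for two weaker targets. If the weights may depend on the sample, but not on outcomes, the rate is $n^{-1/2}+\sqrt{p/n}\,e^{-\Theta(\log n/\log p)}$. If they may also depend on outcomes, it is $n^{-1/2}+p/n$, up to a logarithm in the second term. All lower bounds apply to arbitrary estimators.

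## 1. Introduction

With a binary treatment, a binary instrument, and controls, the 2SLS estimand need not be a convex combination of treatment effects. Chetverikov, Hahn, Liao, and Sheng (2023; henceforth CHLS) show how to obtain such a combination without a correct model for the instrument propensity score. Their basic condition is that the regressions of the outcome and the treatment on the controls are linear when the instrument is zero.

They relax this condition in two ways. Their Corollary 2.3 requires linearity only of a mixture of the regressions at the two instrument values, with an unknown mixing constant $s\in[0,1]$. Their Corollary 3.1 keeps $s=1$ but allows a nonlinear link $\Phi$ in the first stage, by adding a generated regressor to the logit. Both estimators converge at the rate $n^{-1/2}$. In their Section 3, CHLS leave the combination of the two relaxations for future work.

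We show that the combination is impossible in the form their results take. Let $0<s<1$ and let $\Phi$ be logit, probit, or another non-polynomial analytic link. Choose any weights that depend only on $s$ and the distribution of the controls, instrument, and treatment, as all the weights in CHLS do. Then every estimator of the resulting average converges more slowly than any prescribed rate at some distribution in the model. Both conditions matter. The root-$n$ rate is attainable if $s\in\{0,1\}$, and also if $\Phi$ is a polynomial and the controls have a density bounded below on a cube.

We then ask what can be recovered by weakening the target, focusing on the logit link. If the weights may change with the sample, but not with the outcomes, the root-$n$ rate returns, although only up to $\exp(\Theta(\sqrt{\log n}))$ controls. If the weights may also depend on outcomes, it holds up to about $\sqrt n$ controls.

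The lower bounds for outcome-independent weights have a common source. For interior $s$, a change in the first-stage index can be hidden by a change in compliance. The target must therefore be insensitive to every function that the first stage could have been. Because the target is linear in the treatment effects, it is then insensitive to linear combinations of these functions. With fixed weights this reaches their entire linear span, which is dense in the continuous functions. With sample-dependent weights it reaches their convex hull.

The question of causal interpretation goes back to Imbens and Angrist (1994). Blandhol et al. (2022) give negative results for 2SLS, and Słoczyński, Sun, and Uysal (2026) survey the current literature. The closest impossibility results are those of Ritov and Bickel (1990) and Robins and Ritov (1997), and we borrow the device of rapidly oscillating random signs from this line of work; see also Robins et al. (2009). Those results concern a given functional. Ours allow the researcher to choose the functional, which is the freedom that CHLS exploit. It is also classical that *linear estimators* perform no better on a class than on its convex hull (Donoho, Liu, and MacGibbon, 1990; Cai and Low, 2004). Here the estimator is unrestricted, and the enlargement of the class comes from linearity of the *target*. Our upper bounds adapt minimax balancing (Kallus, 2020) and residual balancing (Athey, Imbens, and Wager, 2018; Hirshberg and Wager, 2021; Meza, 2025), using an offset criterion as in Liang, Rakhlin, and Sridharan (2015).

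Section 2 gives the model and the impossibility theorem. Sections 3 and 4 treat the two weaker targets. All proofs are in the Appendix.

## 2. Fixed Weights

We observe $n$ independent copies of $(Y,T,Z,X)$, where $Z\in\{0,1\}$, $T=T(Z)\in\{0,1\}$, and $Y=Y(T)$. The vector $X$ lies in a known set $\mathcal X\subset\mathbb R^p$, and its first coordinate is one. Conditional distributions are specified for every $x\in\mathcal X$. Define
$$q(x)=\mathbb E[Z|X=x],\qquad \omega(x)=\mathbb P(T(1)>T(0)|X=x),$$
$$\Delta(x)=\mathbb E[Y(1)-Y(0)\mid T(1)>T(0),X=x].$$

Fix $\varepsilon\in(0,1/4]$, $B>0$, and a known link $\Phi:[-B,B]\to[0,1]$. The link is real analytic on a neighborhood of $[-B,B]$ and satisfies $\Phi(0)=1/2$.

**Assumption 2.1.** (i) $Z\perp(Y(0),Y(1),T(0),T(1))\mid X$ and $T(1)\ge T(0)$. (ii) $|Y(0)|,|Y(1)|\le1$, $\ \varepsilon\le q\le1-\varepsilon$, and $\mathbb E[\omega(X)]\ge\varepsilon$.

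**Assumption 2.2.** There are $\eta,\psi\in\mathbb R^p$ such that, for all $x\in\mathcal X$, we have $|x^\top\psi|\le B$ and
$$s\mathbb E[Y|X=x,Z=0]+(1-s)\mathbb E[Y|X=x,Z=1]=x^\top\eta=:f_Y(x),$$
$$s\mathbb E[T|X=x,Z=0]+(1-s)\mathbb E[T|X=x,Z=1]=\Phi(x^\top\psi)=:f_T(x).$$

Let $\mathcal P_s$ be the set of distributions satisfying both assumptions. Put $e_z=z-1+s$, so that $e_0\le0\le e_1$. The regressions at $Z=1$ and $Z=0$ differ by $\omega\Delta$ for the outcome and by $\omega$ for the treatment. Hence, on $\mathcal P_s$,
$$\mathbb E[Y|X,Z]=f_Y+e_Z\,\omega\Delta,\qquad \mathbb E[T|X,Z]=f_T+e_Z\,\omega.\tag{1}$$

A causal target is $\theta_\nu=\int\Delta\,d\nu$, where $\nu$ is a probability measure on $\{\omega>0\}$. Let $Q$ denote the distribution of $(X,Z,T)$. A *rule of fixed weights* is any map $(s,Q)\mapsto\nu$. Examples include the LATE, its overlap-weighted version, and the estimands in Corollaries 2.3 and 3.1 of CHLS. We do not require the rule to be continuous.

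Throughout, $c$ and $C$ are positive constants that depend only on $\varepsilon,B,\Phi$ unless stated otherwise.

**Theorem 2.1.** *Fix $p\ge2$ and let $\mathcal X=\{1\}\times[0,1]^{p-1}$.*

*(i) Suppose that $\Phi$ is not a polynomial and $0<s<1$. For every rule of fixed weights, every sequence of estimators $\widehat\beta_n$, and every positive sequence $a_n\to0$, there is $P\in\mathcal P_s$ under which*
$$\widehat\beta_n-\theta_\nu\ne O_p(a_n).$$
*The distribution $P$ can be chosen with $X$ uniform and with $q,\omega,\Delta$ continuous.*

*(ii) Suppose that $\Phi$ is a polynomial. There are a rule of fixed weights and an estimator such that $\mathbb E|\widehat\beta_n-\theta_\nu|\le C_p\,n^{-1/2}$ for all $s\in[0,1]$ and all $P\in\mathcal P_s$ under which the non-constant controls have density at least $\varepsilon$. The constant $C_p$ may also depend on $p$.*

In part (i), the estimator may know $s$, and $P$ does not change with $n$. The theorem therefore excludes root-$n$ asymptotic normality at every point of $\mathcal P_s$. It also excludes uniform consistency, which would supply a common rate $a_n$. The estimator in part (ii) is the logit-based IV estimator of CHLS, with polynomial controls and a compact parameter set.

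The next result shows that the restriction to interior $s$ is necessary.

**Theorem 2.2.** *Let $s\in\{0,1\}$ be known, let $\mathcal X$ be arbitrary, and let $2\le p\le n$. Put $\theta=\mathbb E[Y(1)-Y(0)\mid T(1)>T(0),Z=s]$. There is an estimator with*
$$\sup_{P\in\mathcal P_s}\mathbb E|\widehat\beta-\theta|\le C\Big(\frac1{\sqrt n}+\frac{p\log n}{n}\Big).$$

At an endpoint, one instrument arm reveals $f_T$. At an interior point, neither does. Appendix A constructs distributions with different $f_T$ whose mixtures cannot be distinguished.

**Remark 2.1.** The proof of Theorem 2.1(i) uses an open family of continuous $(q,\omega,\Delta)$ and vectors $\psi$, with a uniform control and at least one quarter compliers everywhere. It produces a failure in every nonempty open subset of this family, in the supremum norm. Open regularity conditions, such as nonsingularity of matrices that vary continuously, therefore do not remove the problem. ∎

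**Remark 2.2.** CHLS also allow weights on always-takers and never-takers. In our constructions, all three groups have the same conditional average effect. Every lower bound in this paper therefore covers such weights as well. ∎

## 3. Design-Dependent Weights

In this section and the next, $\Phi$ is the logit function $\Lambda$, and $p$ may grow with $n$. A *rule of design-dependent weights* lets $\nu$ depend on $s$, $Q$, $n$, and $(X_i,Z_i,T_i)_{i\le n}$. Define
$$R^{D}_s(n,p)=\sup_{\mathcal X}\ \inf_{\widehat\beta,\,\nu}\ \sup_{P\in\mathcal P_s}\mathbb E|\widehat\beta-\theta_\nu|.$$
The infimum is over all such rules and all estimators. In particular, the estimator may use the outcomes in any way.

Let $\mathcal F$ consist of the functions $x^\top\eta$ bounded by one on $\mathcal X$ and the functions $\Phi(x^\top\psi)$ whose index is bounded by $B$ on $\mathcal X$. Call a vector $w$ *feasible* if
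$$\varepsilon/2\le(2Z_i-1)w_i\le1\quad\text{for all }i.$$
We write $\mathbb E_n$ for the sample mean.

**Algorithm 3.1 (Balanced IV Estimator).**

1. Find a feasible $w$ that minimizes $\sup_{f\in\mathcal F}|\mathbb E_n[wf(X)]|$.
2. Report $\mathbb E_n[wY]/\mathbb E_n[wT]$, truncated to $[-2,2]$. Report zero if the denominator vanishes.

**Theorem 3.1.** *Let $\Phi=\Lambda$, $0<s<1$, $2\le p\le n$, and $L=\log n/\log p$. Then*
$$c_s\Big(\frac1{\sqrt n}+\sqrt{\frac pn}\,e^{-C_sL}\Big)\le R^D_s(n,p)\le C\Big(\frac1{\sqrt n}+\sqrt{\frac pn}\,e^{-cL}\Big),$$
*where $c_s,C_s>0$ may also depend on $s$. Algorithm 3.1 attains the upper bound simultaneously for all $s\in[0,1]$.*

For fixed $p$, the extension considered by CHLS is thus possible at the root-$n$ rate if the target is allowed to move with the sample. The rate survives while $\log p\le c\sqrt{\log n}$. Once $\log p$ exceeds a sufficiently large multiple of $\sqrt{\log n}$, we have $\sqrt n\,R^D_s\to\infty$.

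For example, with $p\asymp n^{2/5}$, Theorem 2.2 gives the rate $n^{-1/2}$ at $s=1$. At any fixed interior $s$, the best rate over all estimators and all design-dependent targets is $n^{-3/10}$.

## 4. Outcome-Dependent Weights

If $\nu$ may depend on everything, a causal interpretation only requires the estimate to be near the range of the effects. Let $\Delta_-$ and $\Delta_+$ be the infimum and supremum of $\Delta$ on $\{\omega>0\}$, and define
$$R^{O}_s(n,p)=\sup_{\mathcal X}\ \inf_{\widehat\beta}\ \sup_{P\in\mathcal P_s}\mathbb E\,\mathrm{dist}\big(\widehat\beta,[\Delta_-,\Delta_+]\big).$$
Clearly $R^O_s\le R^D_s$.

Let $\mathcal N$ be a $1/n$-net, in the supremum norm, of $\{f-bf':f,f'\in\mathcal F,\ |b|\le2\}$. The indices range over balls in normed spaces of dimension at most $p$, and $\Phi$ is Lipschitz. We can therefore take $\log|\mathcal N|\le H:=Cp\log n$. Split the sample into halves with sample means $\mathbb E_1$ and $\mathbb E_2$, and set $\lambda=\varepsilon/1024$.

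**Algorithm 4.1 (Residual-Balanced IV Estimator).** For each $b$ in the grid $\{-2,-2+n^{-1/2},\dots\}\cap[-2,2]$:

1. Find $\widehat f_b\in\mathcal N$ minimizing $\mathbb E_1[(Y-bT-f(X))^2]$.
2. On the second half, find a feasible $w_b$ minimizing
$$\max_{f\in\mathcal N}\Big\{\big|\mathbb E_2[w(f-\widehat f_b)]\big|-\lambda\,\mathbb E_2[(f-\widehat f_b)^2]\Big\}.\tag{2}$$
3. Compute $S(b)=\mathbb E_2[w_b(Y-bT-\widehat f_b(X))]$.

Report the smallest $b$ with $S(b)\le0$, or $2$ if there is none.

**Theorem 4.1.** *Let $\Phi=\Lambda$, $0<s<1$, and $2\le p\le n$. Then*
$$c_s\Big(\frac1{\sqrt n}+\frac pn\Big)\le R^O_s(n,p)\le C\Big(\frac1{\sqrt n}+\frac{p\log n}n\Big).$$
*Algorithm 4.1 attains the upper bound simultaneously for all $s\in[0,1]$. The lower bound holds even when $\Delta$ is known to be constant.*

The regression in Step 1 is generally inconsistent for $f_Y-bf_T$. However, when $b$ lies outside $[\Delta_-,\Delta_+]$, its squared error is bounded, apart from sampling error, by a multiple of the signal in $S(b)$. Step 2 makes that multiple harmless. Consequently, reaching the range of the effects is, up to a logarithm, no harder than estimating a constant effect. The polynomial loss in Theorem 3.1 is the cost of weights that do not depend on the outcome.

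**Remark 4.1.** The two algorithms establish statistical attainability. We do not claim that they are computationally efficient, or that they are valid under a logit propensity score when Assumption 2.2 fails. The lower bounds apply in particular to estimators that have this additional robustness. ∎

## Appendix A. A Family of Distributions

Fix $0<s<1$ and a distribution of $X$ under which one coordinate, $U$, is uniform on $[0,1]$. The norm $\|\cdot\|$ on functions is the supremum norm. Put $\sigma_z=2z-1$, $q_1=q$, and $q_0=1-q$.

For functions $q$, $t=(t_0,t_1)$, and $m=(m_0,m_1)$, let $\mathsf P(q,t,m)$ be the distribution with propensity score $q$, outcome $Y\in\{-1,1\}$, and
$$\mathbb E[T|X,Z]=t_Z,\qquad \mathbb E[Y1\{T=Z\}|X,Z]=m_Z,\qquad\mathbb E[Y1\{T\ne Z\}|X,Z]=0.$$
Its conditional probabilities given $X$ are linear in the quantities $q_z$, $q_zt_z$, and $q_zm_z$. Adding a scalar function to a pair means adding it to both components.

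Call $(q,\phi,\omega,\ell,\tau)$ *admissible* if $\ell$ is linear, $\phi=\Phi(x^\top\psi)$ with index bounded by $B$, and
$$q\in[\tfrac14,\tfrac34],\qquad\phi\in[\tfrac38,\tfrac58],\qquad\omega\in[\tfrac14,\tfrac38],\qquad|\ell|+|\tau|\le\tfrac14 .$$
Such a tuple defines a member of $\mathcal P_s$ with $\Delta=\tau/\omega$ and observed distribution $\mathsf P(q,t,m)$, where
$$t_z=\phi+e_z\omega,\qquad m_z=\ell+e_z\tau.\tag{3}$$
To see this, give always-takers, compliers, and never-takers the shares $t_0$, $\omega$, and $1-t_1$. Let the potential outcomes be $\pm1$, with means of $(Y(0),Y(1))$ equal to $(-\Delta,0)$, $(m_0/\omega,m_1/\omega)$, and $(0,\Delta)$ in the three groups. Note that $Q$ does not depend on $(\ell,\tau)$.

Next, divide $[0,1]$ into $M$ equal intervals and attach an independent fair sign to each. Let $\xi(u)$ be the sign of the interval containing $u$, multiplied by $\min\{1,2M^2\,\mathrm{dist}(u,M^{-1}\mathbb Z)\}$. Then $\xi$ is continuous and equals $\pm1$ outside a set of measure $1/M$.

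**Lemma A.1.** *Suppose the conditional distribution of $P_\xi$ at $x$ is a fixed function of $(x,\xi(u))$. Let $\bar P$, the average distribution, be obtained by averaging this function over $\xi(u)=\pm1$. Then $\mathrm{TV}(\mathbb E_\xi P_\xi^n,\bar P^n)\le2n^2/M$.*

*Proof.* Outside an event of probability at most $2n^2/M$, the $U_i$ lie in distinct intervals and $|\xi(U_i)|=1$. Given such controls, the $\xi(U_i)$ are independent fair signs. ∎

Given $q$, a number $\rho\in(0,1/2]$, and a pair $v=(v_0,v_1)$, define
$$[v]=qv_1+(1-q)v_0+\rho^{-1}q(1-q)(v_1-v_0)\,\xi .$$
Direct calculation gives
$$\tfrac12\sum_{\xi=\pm1}(q_z+\sigma_z\rho\xi)\,[v]=q_zv_z,\qquad\|[v]\|\le\rho^{-1}\max_z\|v_z\|.\tag{4}$$
Thus, under the propensity score $q+\rho\xi$, the single function $[v]$ appears in the average distribution as $v_z$ in arm $z$.

Put $Kh=[(h/e_0,h/e_1)]$ and $\kappa=\rho^2s(1-s)/2$. The map $K$ is linear, and $\|Kh\|\le\rho/2$ when $\|h\|\le\kappa$. By (3) and (4), adding $Kh$ to $\omega$ adds $h$ to both components of $t$ in the average distribution. Adding $Kh$ to $\tau$ does the same to $m$. This is the step that requires $0<s<1$.

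For an estimator with values in $[-2,2]$, let $\mu_n(q,t,m)$ be its mean under $\mathsf P(q,t,m)^n$.

**Lemma A.2.** *Let $(q,\phi,\omega,0,\tau)$ have continuous components, and define $t,m$ by (3). Let $\mathcal H$ be a set of continuous functions of norm at most $\kappa$. Consider all tuples $(q',\phi+h,\omega',0,\tau')$ with $h\in\mathcal H\cup\{0\}$ and with $q',\omega',\tau'$ continuous and within $\rho$ of $q,\omega,\tau$. Suppose they are admissible and that, for some rule of design-dependent weights, each satisfies $|\mathbb E\widehat\beta_n-\mathbb E\theta_\nu|\le R_n$.*

*Let $g=\sum_j\lambda_jh_j$ be a finite combination of elements of $\mathcal H$ with $\|g\|\le\kappa$. Then*
$$|\mu_n(q,t,m+g)-\mu_n(q,t,m)|\le2R_n+\frac{4R_n}{\rho}\sum_j|\lambda_j|.\tag{5}$$
*If the weights are fixed and the hypothesis holds for all $n$ with $R_n\to0$, then (5) holds for every $n$ without its last term.*

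*Proof.* All distributions in this proof have propensity score $q+\rho\xi$ and $\ell=0$, so we list only the other three components. For $h\in\mathcal H$, put $\tau_h=\tau+\rho(\omega-Kh)$ and consider
$$P_1=(\phi+h,\ \omega-Kh,\ \tau),\qquad P_2=(\phi+h,\ \omega-Kh,\ \tau_h),$$
$$P_3=(\phi,\ \omega,\ \tau),\qquad P_4=(\phi,\ \omega,\ \tau_h).$$
The hypothesis covers all four. Let $\theta_j$ be the mean of $\theta_\nu$ under $P_j$, averaged also over $\xi$.

The distributions $P_1$ and $P_2$ have the same $Q$, and their effects differ by the constant $\rho$. Hence $\theta_2-\theta_1=\rho$. Likewise, $P_3$ and $P_4$ have the same $Q$, so
$$\theta_4-\theta_3=\rho-\rho\,\Gamma_M(h),\qquad \Gamma_M(h):=\mathbb E_\xi\mathbb E_{P_3}\int\frac{Kh}{\omega}\,d\nu .$$
Since $P_3$ does not involve $h$, the functional $\Gamma_M$ is linear.

By (4), $P_1$ and $P_3$ have the same average distribution, and so do $P_2$ and $P_4$. Lemma A.1 and the hypothesis imply that $|\theta_1-\theta_3|$ and $|\theta_2-\theta_4|$ are at most $2R_n+o(1)$ as $M\to\infty$. Therefore
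$$\limsup_{M\to\infty}|\Gamma_M(h)|\le4R_n/\rho.\tag{6}$$

Now let $P_5=(\phi,\omega,\tau+Kg)$. It satisfies $\theta_5-\theta_3=\Gamma_M(g)$. The average distributions of $P_5$ and $P_3$ are $\mathsf P(q,t,m+g)$ and $\mathsf P(q,t,m)$. The left side of (5) is thus at most $2R_n+\limsup_M|\Gamma_M(g)|$, and (5) follows from (6) and linearity.

With fixed weights, $\Gamma_M$ does not depend on $n$. Letting $n\to\infty$ in (6) gives $\Gamma_M(h)\to0$ for each $h\in\mathcal H$, and hence $\Gamma_M(g)\to0$. ∎

## Appendix B. Proofs for Section 2

**Proof of Theorem 2.1(i).** Let $X$ be uniform. Consider tuples with $\ell=0$, with $q,\omega,\tau$ continuous functions of $u$, and with $\phi(u)=\Phi(\psi_1+\psi_2u)$. Those satisfying all admissibility inequalities strictly form a nonempty open subset of the Banach space $C[0,1]^3\times\mathbb R^2$. Let $\mathcal O$ be any nonempty open subset of it. Suppose that $\widehat\beta_n-\theta_\nu=O_p(a_n)$ at every point of $\mathcal O$.

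*Step 1: uniformity on a ball.* Let $k=\lfloor\sqrt n\rfloor$. Replace $\widehat\beta_n$ by the median of $k$ copies of $\widehat\beta_k$ computed on disjoint subsamples, truncated to $[-2,2]$. At each point of $\mathcal O$, eventually $\mathbb P(|\widehat\beta_k-\theta_\nu|>\sqrt{a_k})\le1/4$. By Hoeffding's inequality, the mean $\mu_n$ of the new estimator then satisfies
$$|\mu_n-\theta_\nu|\le\tilde a_n:=\sqrt{a_k}+4e^{-k/8}.$$
Hence the sets
$$F_j=\{|\mu_n-\mu_{n'}|\le j(\tilde a_n+\tilde a_{n'})\text{ for all }n,n'\},\qquad j=1,2,\dots,$$
cover $\mathcal O$. They are relatively closed because each $\mu_n$ is continuous.

By Baire's theorem, some $F_j$ contains all points within $2\rho$, in each component, of a point $(q,\omega,\tau,\psi)$. Letting $n'\to\infty$ gives
$$|\mu_n-\theta_\nu|\le R_n:=j\tilde a_n$$
on this ball, with $R_n\to0$. Define $\phi,t,m$ from the center of the ball and $\kappa$ from $\rho$.

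*Step 2: the span is dense.* Let $\mathcal H$ consist of the functions $\Phi(\psi_1'+\psi_2'u)-\phi(u)$ that have norm at most $\kappa$ and have $\psi'$ within $\rho$ of $\psi$. The following is the analytic case of the argument in Leshno et al. (1993).

Suppose a finite signed measure $\pi$ on $[0,1]$ annihilates $\mathcal H$. The function $\psi'\mapsto\int\Phi(\psi_1'+\psi_2'u)\,d\pi(u)$ is analytic on the convex set $\{|\psi_1'|<B,\ |\psi_1'+\psi_2'|<B\}$. It is constant near $\psi$, and hence constant on this set.

Setting $\psi_2'=0$ shows that $\int d\pi=0$, because $\Phi$ is not constant. Differentiating $r$ times in $\psi_2'$ at zero gives $\Phi^{(r)}(\psi_1')\int u^r d\pi=0$ for all $|\psi_1'|<B$. Since $\Phi$ is not a polynomial, all moments of $\pi$ vanish, and so $\pi=0$. By the Hahn–Banach theorem, the span of $\mathcal H$ is dense in $C[0,1]$.

Apply the last assertion of Lemma A.2 with any continuous $\bar q$ within $\rho$ of $q$. By density and continuity of $\mu_n$,
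$$|\mu_n(\bar q,t,m+g)-\mu_n(\bar q,t,m)|\le2R_n\quad\text{for all }g\in C[0,1]\text{ with }\|g\|\le\kappa.\tag{7}$$

*Step 3: contradiction.* Put $\gamma=\kappa\rho$. In (7), take
$$\bar q=q+\rho\xi,\qquad g=[(\gamma e_0\omega,\gamma e_1\omega)],$$
with the bracket formed from $q$. By (4), $\|g\|\le\kappa$. Average over $\xi$ and let $M\to\infty$. Lemma A.1 and (4) give
$$|\mu_n(q,t,m+\gamma e\omega)-\mu_n(q,t,m)|\le2R_n.$$
These two distributions correspond to $\tau+\gamma\omega$ and $\tau$. Both lie in the ball, they have the same $Q$, and their effects differ by the constant $\gamma$. Their targets therefore differ by $\gamma$. Thus $\gamma\le4R_n$ for all $n$, which is impossible. ∎

**Proof of Theorem 2.1(ii).** Let $W$ be the vector of monomials of degree at most $\max(1,\deg\Phi)$ in the non-constant controls, including the constant monomial. Both $f_Y$ and $f_T$ are linear in $W$. In this proof, constants may depend on $p$.

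The density bound gives $\mathbb E[WW^\top]\succeq cI$ and $\mathbb E|W^\top\alpha|\ge c|\alpha|$. Since $\log(1+e^v)-qv\ge\varepsilon|v|$, the population logit loss has a unique minimizer $\alpha_0$, and $|\alpha_0|\le C$.

Put $h=\Lambda(W^\top\alpha_0)$. As in Corollary 2.3 of CHLS, the first-order conditions and (1) give
$$\mathbb E[Y(Z-h)]=\mathbb E[\omega\Delta a],\qquad\mathbb E[T(Z-h)]=\mathbb E[\omega a],$$
where $a=sq(1-h)+(1-s)(1-q)h\ge c$. Take $d\nu\propto\omega a\,dP_X$.

Let $\widehat\alpha$ minimize the sample logit loss on the ball $|\alpha|\le C$. With probability at least $1-C/n$, this loss is strongly convex on the ball with modulus $c$. On that event, $|\widehat\alpha-\alpha_0|\le C|\mathbb E_n[W(Z-h)]|$. Thus $\mathbb E|\widehat\alpha-\alpha_0|\le C/\sqrt n$.

Both sample moments are Lipschitz in $\widehat\alpha$, so each has mean absolute error at most $C/\sqrt n$. Lemma E.3 completes the proof. ∎

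**Proof of Theorem 2.2.** Let $s=1$, and use $\mathcal N$ and the sample split from Section 4. For each $V\in\{Y,T\}$, let $\widehat f$ minimize $\mathbb E_1[(1-Z)(V-f)^2]$ over $\mathcal N$. By (1), $\mathbb E[V|X,Z=0]=f_V$. Lemma E.4(i), applied to $(1-Z)V$ and the functions $(1-Z)f$, together with overlap, gives $\mathbb E[(\widehat f-f_V)^2]\le CH/n$.

Minimize (2), centered at $\widehat f$, over vectors with $w_i=1$ when $Z_i=1$ and $w_i\in[-1/\varepsilon,0]$ when $Z_i=0$. The vector $Z-(1-Z)q/(1-q)$ is a candidate and has conditional mean zero. By Lemma E.4(ii), the minimum has expectation at most $CH/n$. Hence $\mathbb E|\mathbb E_2[w(f_V-\widehat f)]|\le CH/n$.

The weights do not use the second-half values of $V$. By (1), $\mathbb E_2[w(V-\widehat f)]$ therefore estimates $\mathbb E[q\omega\Delta]$ when $V=Y$ and $\mathbb E[q\omega]\ge\varepsilon^2$ when $V=T$. Its mean absolute error is at most $C(n^{-1/2}+H/n)$. The ratio of these two quantities is $\theta$, so Lemma E.3 applies. For $s=0$, exchange the arms and reverse the sign of $w$. ∎

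## Appendix C. Proofs for Section 3

**Proof of Theorem 3.1, upper bound.** Let $I$ be the minimum in Step 1 of Algorithm 3.1. Let $\mathcal K\subset[-1,1]^n$ be the closed symmetric convex hull of the vectors $(f(X_i))_{i\le n}$, $f\in\mathcal F$.

Put $w^\circ=Z-q(X)$. For each $f\in\mathcal K$, the vector $w^\circ-(\varepsilon/2)\,\mathrm{sign}(f)$ is feasible. The minimax theorem and $|f|\ge f^2$ give
$$I\le\max_{f\in\mathcal K}\Big\{\mathbb E_n[w^\circ f]-\frac\varepsilon2\mathbb E_n[f^2]\Big\}.$$
Let $D=\max(1,\lfloor L/2\rfloor)\ge L/4$. Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto polynomials in $X$ of degree at most $D$. Its rank is at most $p^D$. Splitting $w^\circ$ with $\Pi$ and completing the square,
$$I\le\frac{\mathbb E_n[(\Pi w^\circ)^2]}{2\varepsilon}+\sup_\psi\big|\mathbb E_n[w^\circ(\mathrm{Id}-\Pi)\Lambda(X^\top\psi)]\big|.$$
The first term has expectation at most $Cp^D/n$.

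For the second term, recall that a function analytic near an interval is approximated by polynomials at a geometric rate (Trefethen, 2013, Theorem 8.2). Apply this to $\Lambda'$ and integrate. On $[-B,B]$, $\Lambda$ is then a polynomial of degree $D$ plus a remainder with Lipschitz constant $Ce^{-cD}$.

Consequently, $(\mathrm{Id}-\Pi)\Lambda(X^\top\psi)$ is a $Ce^{-cD}$-Lipschitz function, in Euclidean norm, of the vector $(X_i^\top\psi)_{i\le n}$, and it vanishes at $\psi=0$. That vector lies in a ball of radius $B\sqrt n$ and dimension at most $p$.

Condition on the controls. Symmetrization and contraction allow us to replace $w^\circ$ by a standard Gaussian vector at the cost of an absolute factor. The Sudakov–Fernique inequality says that smaller increment variances give a smaller expected Gaussian supremum (Vershynin, 2018, Theorem 7.2.11). It bounds the expectation of the second term by $Ce^{-cD}\sqrt{p/n}$.

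If $L\ge2$, then $p^D/n\le n^{-1/2}$. If $L<2$, then $p^D/n\le\sqrt{p/n}$. In both cases,
$$\mathbb EI\le C\big(n^{-1/2}+\sqrt{p/n}\,e^{-cL}\big).$$

Let $\nu$ put mass proportional to $w_ie_{Z_i}\omega(X_i)\ge0$ on $X_i$, with an arbitrary fixed choice if all masses vanish. We have $\mathbb E[|e_Z|\omega]\ge\varepsilon^2$. Hence $A:=\mathbb E_n[we_Z\omega]\ge\varepsilon^3/4$ except with probability $e^{-cn}$. Define
$$r=I+\sum_{V\in\{Y,T\}}\big|\mathbb E_n[w(V-\mathbb E[V|X,Z])]\big|.$$
Since $w$ depends only on the controls and instruments, $\mathbb Er\le\mathbb EI+C/\sqrt n$. By (1),
$$|\mathbb E_n[w(Y-\theta_\nu T)]|\le3r,\qquad|\mathbb E_n[wT]-A|\le r.$$
Lemma E.3 gives the bound. ∎

**Proof of Theorem 3.1, lower bound.** Constants may now depend on $s$. Take
$$\omega=5/16,\qquad\rho=1/16,\qquad t_z=1/2+e_z\omega,\qquad\kappa=\rho^2s(1-s)/2.\tag{8}$$
The distributions $\mathsf P(1/2,t,0)$ and $\mathsf P(1/2,t,ce/\sqrt n)$ have constant effects that differ by a multiple of $n^{-1/2}$. Their one-observation chi-square divergence is at most $Cc^2/n$. Le Cam's two-point bound, with $c$ small, gives
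$$R^D_s\ge R^O_s\ge c/\sqrt n.\tag{9}$$
This suffices for bounded $n$. It also suffices for $p<(\log n)^8$, since then $\sqrt p\,e^{-L}\le1$ for large $n$.

Otherwise, let $k$ be the smallest odd integer with $k\ge2+6L$, so that $k\le10L$. Put $d=\lfloor(p-2)/k\rfloor$. For large $n$, we have $d\ge p/(2k)$ and $k/d\le p^{-1/2}$. Hence $(k/d)^{k-2}\le n^{-3}$.

Use the design and the random functions $\chi_j$ of Appendix E. Let $c_k=c_k(\alpha)$ be the coefficient in Lemma E.2, with $\alpha=\min(\kappa,B)$. Then $e^{-Ck}\le|c_k|\le\kappa$. With $c_0$ from Lemma E.1, put
$$\delta=\min\big\{|c_k|,\sqrt{c_0d/n}\big\},\qquad J=\lfloor|c_k|/\delta\rfloor,\qquad g=\delta\sum_{j\le J}\chi_j .$$
Then $\|g\|\le J\delta\le\kappa$ and $J\le C\sqrt n$. Moreover,
$$J\delta^2\ge|c_k|\delta/2\ge c\,c_k^2\sqrt{d/n}\ge c\,e^{-CL}\sqrt{p/n}.\tag{10}$$

Let $\mathcal H$ consist of the functions $\Lambda(x^\top\psi)-1/2$ with index bounded by $\alpha$. By Lemma E.2, every realization of $g$ is a combination of elements of $\mathcal H$ with $\sum_j|\lambda_j|\le J\delta/|c_k|\le1$.

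Suppose an estimator and a rule have maximal risk $R$. We may truncate the estimator to $[-2,2]$. Lemma A.2 at the tuple $(1/2+g,\,1/2,\,\omega,\,0,\,0)$ gives
$$|\mu_n(1/2+g,t,(g,g))-\mu_n(1/2+g,t,0)|\le66R.$$
Average over $g$ and apply Lemma E.1 with $\iota=1$ and with $\iota=0$. Both total variation errors are at most $Jn^{-3/2}\le C/n$. Hence
$$|\mu_n(1/2,t,2J\delta^2\sigma)-\mu_n(1/2,t,0)|\le66R+C/n.$$
These two distributions come from admissible tuples with constant $\ell$. Their effects are the constants $4J\delta^2/\omega$ and $0$. Therefore $4J\delta^2/\omega\le68R+C/n$. Combining this with (9) and (10) proves the claim. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 4.1, upper bound.** Fix a grid point $b<\Delta_-$, and put $v=|e_Z|\,\omega\,(\Delta-b)\in[0,4]$. By (1),
$$\mathbb E[Y-bT|X,Z]=f_Y-bf_T+\sigma_Zv.$$
The mean $\bar v=\mathbb Ev$ satisfies $\bar v\ge\varepsilon^2(\Delta_--b)$ and $\mathbb Ev^2\le4\bar v$. Choose $f^\circ\in\mathcal N$ within $1/n$ of $f_Y-bf_T$.

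For $y>0$, the following four statements hold together with probability at least $1-Ce^{-y}$.

1. $\mathbb E_2[(f^\circ-\widehat f_b)^2]\le128\bar v+C(H+y)/n$. Indeed, the squared $L^2$ distance from $f^\circ$ to the regression function is at most $8\bar v+2/n^2$. Lemma E.4(i) multiplies this by eight, and Bernstein's inequality on the second half costs a further factor of two.
2. The minimum of (2) is at most $C(H+y)/n$. This follows from Lemma E.4(ii), since $Z-q(X)$ is feasible.
3. $\mathbb E_2v\ge\bar v/2-Cy/n$, by Bernstein's inequality.
4. The $w_b$-weighted second-half mean of $Y-bT-\mathbb E[Y-bT|X,Z]$ is at most $C\sqrt{y/n}$ in absolute value. This follows from Hoeffding's inequality, given the first half and all controls and instruments.

Since $w_b\sigma_Z\ge\varepsilon/2$, these statements imply
$$S(b)\ge\frac{\varepsilon\bar v}4-128\lambda\bar v-\frac{C(H+y)}n-C\sqrt{\frac yn}
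\ge\frac{\varepsilon^3}{8}(\Delta_--b)-\frac{C(H+y)}n-C\sqrt{\frac yn}.$$
Take $y=cn(\Delta_--b)^2$ with $c$ small. Whenever $\Delta_--b\ge CH/n$, we obtain
$$\mathbb P(S(b)\le0)\le Ce^{-cn(\Delta_--b)^2}.$$
The same argument with signs reversed gives $\mathbb P(S(b)\ge0)\le Ce^{-cn(b-\Delta_+)^2}$ whenever $b-\Delta_+\ge CH/n$.

Let $r\ge CH/n$. Summing the first bound over the grid gives $\mathbb P(\widehat\beta\le\Delta_--r)\le Ce^{-cnr^2}$. If $\widehat\beta>\Delta_++r+n^{-1/2}$, then $S(b)>0$ at the first grid point at or above $\Delta_++r$. This also has probability at most $Ce^{-cnr^2}$. Integrating over $r$ proves the bound. ∎

**Proof of Theorem 4.1, lower bound.** By (9), we may assume $d:=\lfloor(p-2)/3\rfloor\ge12$. Use (8) and the design of Appendix E with $k=3$. An odd symmetric function of three signs has only linear and cubic terms. Therefore
$$h:=\Lambda\Big(\frac\alpha3\sum_{l\le3}a_l(W_l)\Big)-\frac12=b(\alpha)\sum_{l\le3}a_l(W_l)+c_3(\alpha)\chi$$
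for some coefficient $b(\alpha)$ with $|b(\alpha)|\le\alpha$.

By Lemma E.2, $c_3(\alpha)$ is negative. It is continuous and tends to zero with $\alpha$. Put $\beta=1/10$. For a sufficiently small $c_s$, we can thus choose $\alpha\le\min(\kappa,B)$ such that
$$\delta:=-\beta c_3(\alpha)=c_s\sqrt{d/n}.$$

Form $K$ from $q=1/2+\delta\chi$, put $\ell=\beta b(\alpha)\sum_la_l(W_l)$, and consider the admissible tuple
$$\big(q+\rho\xi,\ \ 1/2+h,\ \ \omega-Kh,\ \ \ell,\ \ \beta(\omega-Kh)\big).$$
Its effect is the constant $\beta$. Since $\ell-\beta h=\delta\chi$, its average distribution is $\mathsf P(1/2+\delta\chi,\,t,\,\beta e\omega+\delta\chi)$.

Apply Lemma A.1, and then Lemma E.1 with $J=1$. As $M\to\infty$, the mixture over $(\xi,\chi)$ is within $1/4+o(1)$ in total variation of
$$\mathsf P(1/2,\,t,\,\beta e\omega+2\delta^2\sigma)^n.$$
The latter comes from a member of $\mathcal P_s$ with constant effect $\beta+4\delta^2/\omega$. Le Cam's bound gives $R^O_s\ge c\delta^2$, which is of order $p/n$. Together with (9), this proves the claim. ∎

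## Appendix E. Auxiliary Lemmas

The first two lemmas use the following design. Let $U$ be uniform on $[0,1]$, let $W_1,\dots,W_k$ be uniform on $\{1,\dots,d\}$, and let all these variables be independent. The vector $X$ consists of one, $U$, and the $kd$ dummies for the $W_l$, padded with zeros to length $p$. Put
$$\chi=\prod_{l\le k}a_l(W_l),$$
where the $kd$ values $a_l(\cdot)$ are independent fair signs. Let $\chi_1,\chi_2,\dots$ be independent copies of this random function.

**Lemma E.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $k\ge3$, let $t$ be as in (8), and let $m$ be a constant pair with $|m_z|\le1/32$. Let $g=\delta\sum_{j\le J}\chi_j$, where $J\delta\le1/32$ and $n\delta^2\le c_0d$. Then, for $\iota\in\{0,1\}$,*
$$\mathrm{TV}\Big(\mathbb E_g\mathsf P(1/2+g,t,m+\iota g)^n,\ \mathsf P(1/2,t,m+2\iota J\delta^2\sigma)^n\Big)\le\frac J2\Big(\frac kd\Big)^{(k-2)/2}.$$

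*Proof.* Let $g_j=\delta\sum_{i\le j}\chi_i$. Let $H_j$ be the distribution of the form $\mathsf P$ with first stage $t$, arm probabilities $1/2+\sigma_zg_j$, and
$$\mathbb E[Y1\{T=Z=z\}|X]=(1/2+\sigma_zg_j)(m_z+\iota g_j)+\iota\sigma_z(J-j)\delta^2.$$
The distributions in the statement are $\mathbb EH_J^n$ and $H_0^n$. Each of the eight conditional cell probabilities of $H_j$ is at least $1/128$.

Because $g_j^2=g_{j-1}^2+2\delta\chi_jg_{j-1}+\delta^2$, the cell probabilities satisfy
$$H_j=H_{j-1}+\delta\chi_jD_j,$$
where $|D_j|\le1$ and $D_j$ does not involve $\chi_j$.

Condition on $\chi_1,\dots,\chi_{j-1}$. We use the second-moment method familiar from spiked tensor models (Perry, Wein, and Bandeira, 2020). With $\chi'$ an independent copy of $\chi_j$, the chi-square divergence of $\mathbb E_{\chi_j}H_j^n$ from $H_{j-1}^n$ equals
$$\mathbb E(1+1024\,\delta^2S)^n-1,\qquad S=\frac1{1024}\,\mathbb E_W\Big[\chi_j\chi'\sum_{\rm cells}\frac{D_j^2}{H_{j-1}}\Big].$$
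Here $S$ is a homogeneous multilinear polynomial of degree $k$ in independent signs. It has $d^k$ coefficients, each at most $d^{-k}$ in absolute value. Thus $\mathbb ES=0$, $|S|\le1$, and $\|S\|_2\le d^{-k/2}$.

Bonami's inequality gives $\|S\|_r\le(r-1)^{k/2}\|S\|_2$ for $r\ge2$ (O'Donnell, 2014, Theorem 9.21). Hence
$$\mathbb E|S|^r\le\min\{1,(r/d)^{kr/2}\}\le(r/d)^{r+k-2}.$$
Take $c_0=e^{-3}/1024$. Using $1+x\le e^x$, $r!\ge(r/e)^r$, and $r^{k-2}e^{-r}\le k^{k-2}$, the divergence is at most
$$\sum_{r\ge2}\frac{(de^{-3})^r}{r!}\Big(\frac rd\Big)^{r+k-2}\le\sum_{r\ge2}e^{-2r}\Big(\frac rd\Big)^{k-2}\le\Big(\frac kd\Big)^{k-2}.$$
Total variation is at most half the square root of this divergence. Average over the conditioning variables and sum over $j$. ∎

**Lemma E.2.** *Let $k\ge3$ be odd and $0<\alpha\le1/2$. Then*
$$2^{-k}\sum_{v\in\{-1,1\}^k}\Big(\prod_lv_l\Big)\Big\{\Lambda\Big(\frac\alpha k\sum_lv_la_l(W_l)\Big)-\frac12\Big\}=c_k(\alpha)\chi,$$
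*where $(\alpha/2)^ke^{-\pi(k+1)}\le(-1)^{(k-1)/2}c_k(\alpha)\le\alpha/4$.*

*Proof.* The substitution $v_l\mapsto v_la_l(W_l)$ gives the identity. The upper bound follows from $|\Lambda(x)-1/2|\le|x|/4$.

For the lower bound, use
$$\Lambda(x)-\frac12=\int_0^\infty\frac{\sin(xy)}{\sinh(\pi y)}\,dy$$
(Gradshteyn and Ryzhik, 2007, formula 3.981.1). It gives
$$(-1)^{(k-1)/2}c_k(\alpha)=\int_0^\infty\frac{\sin^k(\alpha y/k)}{\sinh(\pi y)}\,dy.$$
The integrals over consecutive intervals of length $\pi k/\alpha$ alternate in sign. Each is at most half the preceding one in magnitude, because $\sinh(x+y)\ge e^y\sinh x$ for $x,y\ge0$. The total is therefore at least half the first.

The first interval contains $[k,k+1]$. There the numerator is at least $(\alpha/2)^k$, and $1/\sinh(\pi y)\ge2e^{-\pi(k+1)}$. ∎

**Lemma E.3.** *Suppose $|\theta|\le2$, $A\ge a>0$, $|N-\theta D|\le3r$, and $|D-A|\le r$. Then $N/D$, truncated to $[-2,2]$ and set to zero if $D=0$, is within $8r/a$ of $\theta$.*

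*Proof.* If $r\le a/2$, then $D\ge a/2$ and the error is at most $6r/a$. Otherwise it is at most $4\le8r/a$. ∎

**Lemma E.4.** *Let $\mathcal G$ be a set of at most $e^H$ functions of $(X,Z)$, each bounded by $3$. For $y>0$, each of the following holds with probability at least $1-2e^{-y}$.*

*(i) Let $|V|\le3$, $f^*=\mathbb E[V|X,Z]$, and $f^\circ\in\mathcal G$. If $\widehat f$ minimizes $\mathbb E_n[(V-f)^2]$ over $\mathcal G$, then*
$$\|\widehat f-f^\circ\|_2^2\le8\|f^\circ-f^*\|_2^2+C(H+y)/n.$$

*(ii) Suppose the functions depend only on $X$, and fix $f'\in\mathcal G$. Given the controls, let the $w_i$ be independent, of mean zero, and bounded by $1/\varepsilon$. Then*
$$\max_{f\in\mathcal G}\big\{|\mathbb E_n[w(f-f')]|-\lambda\mathbb E_n[(f-f')^2]\big\}\le C(H+y)/n.$$

*Proof.* (i) The variable $G_f=(V-f)^2-(V-f^*)^2$ is bounded and satisfies $\mathbb EG_f=\|f-f^*\|_2^2$ and $\mathbb EG_f^2\le144\,\mathbb EG_f$. Bernstein's inequality and a union bound give
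$$|\mathbb E_nG_f-\mathbb EG_f|\le\tfrac12\mathbb EG_f+C(H+y)/n\quad\text{for all }f\in\mathcal G.$$
Hence $\|\widehat f-f^*\|_2^2\le3\|f^\circ-f^*\|_2^2+C(H+y)/n$. The claim follows from $(a+b)^2\le2a^2+2b^2$.

(ii) Let $a_i=(f-f')(X_i)$ and $\gamma=2\lambda\varepsilon^2$. By Hoeffding's lemma, $\exp\{\gamma\sum_i(\pm w_ia_i-\lambda a_i^2)\}$ has conditional mean at most one. Apply Markov's inequality and a union bound over $f$ and the sign. ∎
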